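# A Classical Comparison for All Codes on Binary-Input Classical-Quantum Channels, and Exact Helstrom Thresholds for Stability-Limited LDPC Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density evolution gives the noise thresholds of low-density parity-check (LDPC) codes on classical channels. Brandsen, Mandal, and Pfister extended it to a suboptimal decoder for classical-quantum (CQ) channels with mixed outputs, and noted that no such method was available for optimal (Helstrom) decoding. In this work, we compare any finite-dimensional binary-input CQ channel $W$ with one classical channel $V$, formed by the Nussbaum–Szkoła distributions of its two outputs. For every block length and every distribution on codewords, the conditional entropy on $W$ is at most that on $V$, and the minimum block-error probability on $W$ is at most twice that on $V$. This holds although no measurement produces $V$ unless the outputs commute. The proof rests on a determinant inequality for sums of tensor products.

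Finally, we consider symmetric channels and LDPC ensembles with bounded degrees, all at least two. Classical density evolution on $V$ gives an inner bound on the Helstrom threshold for the average bit-error probability, and we prove a converse. The two bounds meet whenever the erasure threshold of the ensemble equals its stability bound, as it does for cycle codes and for sequences approaching the erasure capacity. The threshold is then exactly $\lambda'(0)\rho'(1)\,\mathrm{Tr}[\sqrt{W(0)}\sqrt{W(1)}]=1$, where $(\lambda,\rho)$ are the degree distributions.

## I. Introduction

LDPC codes are designed with density evolution [1], which follows the law of the messages passed by belief propagation (BP) and locates the noise threshold of an ensemble. One constraint on this threshold has a closed form. If $(\lambda,\rho)$ are the degree distributions and $Z$ is the Bhattacharyya parameter of a symmetric channel, then BP fails when $\lambda'(0)\rho'(1)Z>1$ [2]. This stability condition also limits optimal decoding [3], [4].

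On a classical-quantum channel, the receiver holds quantum states and can gain by measuring them jointly. For pure-state channels, Renes introduced belief propagation with quantum messages (BPQM) [5], which is optimal on trees [6]. These channels are dual to classical ones [7], and BPQM density evolution has recently been turned into block-error guarantees for random LDPC codes [8].

Much less is known for mixed outputs. Brandsen, Mandal, and Pfister [9] extended BPQM to binary-input symmetric CQ (BSCQ) channels by compressing each message to one qubit with a paired measurement. Their decoder admits density evolution but is suboptimal. They observed that there was no method for computing LDPC thresholds under optimal decoding, and their comparisons with the collective Helstrom measurement stop at 13 qubits. The obstacle is that the states to be distinguished are sums of exponentially many noncommuting tensor products.

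For two hypotheses, a classical substitute is known. Nussbaum and Szkoła [10] associated two probability distributions with two quantum states, and showed that the quantum error probability is at least half the classical one. Cheng and Liu [11] recently showed that it is also at most twice the classical one. Improving on Li [12], they further bounded the error for many hypotheses by four times the sum of the pairwise classical errors. For codes this is a union bound, and union bounds break down above the cutoff rate.

In this work, we regard the two Nussbaum–Szkoła distributions of a finite-dimensional binary-input channel $W$ as a classical channel $V$, and we compare entire codes. Let a random word $X$ with any distribution be sent through $W$ to give $B$, and through $V$ to give $Y$. Theorem 7 states that
$$
H(X|B)\le H(X|Y)\qquad\text{and}\qquad P_{\rm e}(X|B)\le 2P_{\rm e}(X|Y).
$$
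Neither symmetry nor linearity is needed. Thus the block-error probability of any classical decoder on $V$ bounds that of the optimal quantum decoder on $W$, at any length. For pure states with overlap $c$, the channel $V$ erases with probability $c^2$, whereas an unambiguous measurement must erase with probability $c$. More generally, $V$ leaves no more entropy than any receiver that measures the outputs one at a time in order, even adaptively (Lemma 10).

We then study the ensemble-average bit-error probability of LDPC codes on BSCQ channels, for bounded degrees that are all at least two. It vanishes whenever classical density evolution succeeds on $V$ with some margin (Theorem 11). Conversely, it stays positive when $\lambda'(0)\rho'(1)Z(W)>1$, where $Z(W)=\mathrm{Tr}[\sqrt{W(0)}\sqrt{W(1)}]$ (Theorem 12). For ensembles whose erasure threshold equals their stability bound, these results determine the Helstrom threshold on every finite-dimensional BSCQ channel (Theorem 14). To our knowledge, no exact threshold of this kind has been published for mixed noncommuting outputs.

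All results concern optimal measurements on the whole block, and we make no claim about their complexity. For other ensembles, such as the $(3,6)$-regular one, we obtain bounds but not the exact threshold.

## II. Notation

We write $[n]=\{1,\dots,n\}$. Hilbert spaces are finite-dimensional, entropies are in nats, and $h$ is the binary entropy function. The trace norm and Hilbert–Schmidt norm are $\|\cdot\|_1$ and $\|\cdot\|_2$. The symbols $H$ and $I$ denote von Neumann entropy and mutual information, and $\mathbb I$ is the identity matrix.

For a classical variable $X$ and a quantum or classical system $B$, let $P_{\rm e}(X|B)$ be the minimum error probability in guessing $X$ from $B$. We use strong subadditivity, data processing, Fano's inequality, and the bound
$$
H(X|B)\ge-\ln\big(1-P_{\rm e}(X|B)\big)\ge P_{\rm e}(X|B). \tag{1}
$$
The first inequality says that conditional entropy dominates conditional min-entropy [13].

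### A. Classical-Quantum Channels

**Definition 1.** A *binary-input CQ channel* $W$ is a pair of density matrices $W(0),W(1)$. It is a *BSCQ channel* if $W(1)=UW(0)U$ for a unitary $U$ with $U^2=\mathbb I$. We set
$$
Z(W)=\mathrm{Tr}\big[\sqrt{W(0)}\sqrt{W(1)}\big],\qquad \tau(W)=\tfrac12\|W(0)-W(1)\|_1 .
$$

When $x\in\{0,1\}^n$ is sent through channels $W_1,\dots,W_n$, the output $B=B_1\cdots B_n$ is in the state $W(x)=\bigotimes_iW_i(x_i)$. For $n$ uses of a BSCQ channel, $W(x)=U^xW(0^n)U^x$ with $U^x=\bigotimes_iU^{x_i}$. Hence all cosets of a linear code give unitarily equivalent decoding problems.

**Definition 2.** Let $X$ be uniform on a binary linear code $\mathcal C$ of length $n$, and send each bit through $W$. The *Helstrom bit-error probability* is
$$
P_{\rm b}(\mathcal C,W)=\frac1n\sum_{i=1}^nP_{\rm e}(X_i|B).
$$

Each term is attained by a collective Helstrom measurement, and these measurements are usually incompatible. This does not affect thresholds. The pretty good measurement for $X$ coarse-grains to the pretty good measurement for each $X_i$, whose error is at most $2P_{\rm e}(X_i|B)$ [14], [15]. A single measurement therefore has bit-error probability at most $2P_{\rm b}$.

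## III. Comparison with a Classical Channel

### A. The Nussbaum–Szkoła Channel

**Definition 3.** Write $W(0)=\sum_ja_jP_j$ and $W(1)=\sum_kb_kQ_k$, where $\{P_j\}$ and $\{Q_k\}$ are the rank-one projectors onto orthonormal eigenbases. For $y=(j,k)$, put
$$
w(y)=\mathrm{Tr}[P_jQ_k],\qquad e(y|0)=a_j,\qquad e(y|1)=b_k .
$$
The *Nussbaum–Szkoła (NS) channel* of $W$ is the classical channel $V(y|z)=w(y)\,e(y|z)$.

The matrix $w$ is doubly stochastic, so $V$ is a channel. Its Bhattacharyya parameter $\sum_y\sqrt{V(y|0)V(y|1)}$ equals $Z(W)$. Merging outputs with the same pair $(a_j,b_k)$ loses no information and removes the dependence on the chosen bases.

For a BSCQ channel, we take $Q_k=UP_kU$ and $b_k=a_k$. Then $V$ is symmetric under $(j,k)\mapsto(k,j)$. For several channels, we write $w(y)=\prod_iw_i(y_i)$ and $e(y|x)=\prod_ie_i(y_i|x_i)$.

As an example, consider the qubit channels studied in [9],
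$$
W_{\theta,q}(z)=(1-q)\,|(-1)^z\theta\rangle\langle(-1)^z\theta|+\tfrac q2\mathbb I,\qquad |\theta\rangle=\cos\tfrac\theta2|0\rangle+\sin\tfrac\theta2|1\rangle .
$$
The eigenvalues are $1-q/2$ and $q/2$, and $w(j,k)$ is $\cos^2\theta$ for $j=k$ and $\sin^2\theta$ otherwise. So $V$ erases with probability $\cos^2\theta$, and otherwise acts as a binary symmetric channel (BSC) with flip probability $q/2$. In particular,
$$
Z(W_{\theta,q})=\cos^2\theta+\sqrt{q(2-q)}\,\sin^2\theta . \tag{2}
$$

### B. Determinant Inequalities

The first lemma follows quickly from the Lieb–Thirring inequality [16], which states that $\mathrm{Tr}[(D_0D_1)^m]\le\mathrm{Tr}[D_0^mD_1^m]$ for $D_0,D_1\succeq0$ and integers $m\ge1$.

**Lemma 4.** *Let $A_0=\sum_ja_jP_j\succ0$ and $A_1=\sum_kb_kQ_k\succeq0$ be spectral decompositions, with projectors of any rank. Then*
$$
\ln\det(A_0+A_1)\ge\sum_{j,k}\mathrm{Tr}[P_jQ_k]\ln(a_j+b_k).
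$$

*Proof.* Scaling both matrices by $t>0$ adds $\mathrm{Tr}[\mathbb I]\ln t$ to each side, so we may assume $A_0\succeq\mathbb I$. Put $D_0=\mathbb I-A_0^{-1}$ and $D_1=A_1(\mathbb I+A_1)^{-1}$. Their eigenvalues $\alpha_j=1-1/a_j$ and $\beta_k=b_k/(1+b_k)$ lie in $[0,1)$. Direct multiplication gives
$$
A_0+A_1=A_0(\mathbb I-D_0D_1)(\mathbb I+A_1),\qquad a_j+b_k=a_j(1-\alpha_j\beta_k)(1+b_k).
$$
By the Lieb–Thirring inequality,
$$
\ln\det(\mathbb I-D_0D_1)=-\sum_{m\ge1}\frac{\mathrm{Tr}[(D_0D_1)^m]}{m}\ge-\sum_{m\ge1}\frac{\mathrm{Tr}[D_0^mD_1^m]}{m}=\sum_{j,k}\mathrm{Tr}[P_jQ_k]\ln(1-\alpha_j\beta_k).
$$
Now add the identity $\ln\det A_0+\ln\det(\mathbb I+A_1)=\sum_{j,k}\mathrm{Tr}[P_jQ_k]\ln\big(a_j(1+b_k)\big)$. ∎

The next lemma is the key step. It replaces one quantum output by its NS channel while the remaining outputs stay quantum. Determinants make this possible because a congruence changes them only by a known factor, and a congruence can turn one of the two matrices on the remaining outputs into the identity.

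**Lemma 5.** *Let $A_0=\sum_ja_jP_j$ and $A_1=\sum_kb_kQ_k$ be positive semidefinite matrices on $\mathcal H$, decomposed into rank-one eigenprojectors. For any positive semidefinite $M_0,M_1$ on a second space,*
$$
\ln\det(\mathbb I+A_0\otimes M_0+A_1\otimes M_1)\ge\sum_{j,k}\mathrm{Tr}[P_jQ_k]\,\ln\det(\mathbb I+a_jM_0+b_kM_1).
$$

*Proof.* By continuity, we may assume $M_1\succ0$. Define
$$
H_j=M_1^{-1/2}(\mathbb I+a_jM_0)M_1^{-1/2}=\sum_lh_{jl}R_{jl}\succ0,
$$
where the $R_{jl}$ are rank-one eigenprojectors. Multiplying $\mathbb I+A_0\otimes M_0+A_1\otimes M_1$ on both sides by $\mathbb I\otimes M_1^{-1/2}$ gives $\tilde A_0+\tilde A_1$, where
$$
\tilde A_0=\sum_jP_j\otimes H_j=\sum_{j,l}h_{jl}\,P_j\otimes R_{jl},\qquad \tilde A_1=\sum_kb_k\,Q_k\otimes\mathbb I .
$$
These are spectral decompositions, and $\mathrm{Tr}[(P_j\otimes R_{jl})(Q_k\otimes\mathbb I)]=\mathrm{Tr}[P_jQ_k]$ does not depend on $l$. Lemma 4 therefore gives
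$$
\ln\det(\tilde A_0+\tilde A_1)\ge\sum_{j,k}\mathrm{Tr}[P_jQ_k]\sum_l\ln(h_{jl}+b_k)=\sum_{j,k}\mathrm{Tr}[P_jQ_k]\ln\det(H_j+b_k\mathbb I).
$$
Add $(\dim\mathcal H)\ln\det M_1$ to both sides. Since $\sum_{j,k}\mathrm{Tr}[P_jQ_k]=\dim\mathcal H$, this undoes the congruence on each side. ∎

**Lemma 6.** *For $i\in[n]$, let $W_i(0),W_i(1)$ be positive semidefinite matrices of any trace, and define $w$ and $e$ as above. Let $p:\{0,1\}^n\to[0,\infty)$. For $f(t)=\sqrt t$ and for $f(t)=-t\ln t$,*
$$
\mathrm{Tr}\,f\Big(\sum_xp(x)W(x)\Big)\ge\sum_yw(y)\,f\Big(\sum_xp(x)\,e(y|x)\Big). \tag{3}
$$

*Proof.* We first prove (3) for $f(t)=\ln(1+t)$ by induction on $n$. For $n=0$ it is an equality. For $n\ge1$, write
$$
\sum_xp(x)W(x)=W_1(0)\otimes M_0+W_1(1)\otimes M_1,\qquad M_z=\sum_{x_2,\dots,x_n}p(z,x_2,\dots,x_n)\bigotimes_{i\ge2}W_i(x_i),
$$
and apply Lemma 5. Each matrix $a_jM_0+b_kM_1$ has the original form with $n-1$ factors and nonnegative weights $a_jp(0,\cdot)+b_kp(1,\cdot)$. The induction hypothesis applies to it and gives (3).

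Replacing $p$ by $p/s$ proves (3) for $f(t)=\ln(1+t/s)$ and every $s>0$. For $f(t)=t$, (3) is an equality. The lemma now follows from
$$
\sqrt t=\frac1{2\pi}\int_0^\infty\ln\Big(1+\frac ts\Big)\frac{ds}{\sqrt s},\qquad
-t\ln t=\int_0^\infty\Big[\ln\Big(1+\frac ts\Big)-t\ln\Big(1+\frac1s\Big)\Big]ds .
$$
Both formulas can be checked by differentiating in $t$. ∎

### C. Comparison for Arbitrary Codes

**Theorem 7.** *Let $X$ have any distribution on $\{0,1\}^n$. Let $B$ be its output through finite-dimensional binary-input CQ channels $W_1,\dots,W_n$, and let $Y$ be its output through their NS channels. Then*
$$
H(X|B)\le H(X|Y), \tag{4}
$$
$$
1-P_{\rm e}(X|B)\ge\big(1-P_{\rm e}(X|Y)\big)^2 . \tag{5}
$$
*In particular, $P_{\rm e}(X|B)\le2P_{\rm e}(X|Y)$.*

*Proof.* Let $p$ be the law of $X$. Put $A_x=p(x)W(x)$ and $r_x(y)=p(x)e(y|x)$. The joint law of $(X,Y)$ is $w(y)r_x(y)$.

For (4), take $f(t)=-t\ln t$. Since each $w_i$ is doubly stochastic, $\mathrm{Tr}f(A_x)=\sum_yw(y)f(r_x(y))$. Lemma 6 gives
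$$
H(X|B)=\sum_x\mathrm{Tr}f(A_x)-\mathrm{Tr}f\Big(\sum_xA_x\Big)\le\sum_yw(y)\Big[\sum_xf(r_x(y))-f\Big(\sum_xr_x(y)\Big)\Big].
$$
The right side is $H(X|Y)$.

For (5), let $\Gamma=(\sum_xA_x^2)^{1/2}$. The matrices $W_i(z)^2$ have the same eigenbases as $W_i(z)$. Applying Lemma 6 to them, with weights $p(x)^2$ and $f(t)=\sqrt t$, gives
$$
\mathrm{Tr}\,\Gamma\ge\sum_yw(y)\Big(\sum_xr_x(y)^2\Big)^{1/2}\ge\sum_yw(y)\max_xr_x(y)=1-P_{\rm e}(X|Y).
$$
It remains to show $1-P_{\rm e}(X|B)\ge(\mathrm{Tr}\,\Gamma)^2$. This is Tyson's generalization of the Holevo–Curlander bound [17], and we include its proof. The operators $\Lambda_x=\Gamma^{-1}A_x^2\Gamma^{-1}$ form a measurement on the support of $\Gamma$, which contains the support of each $A_x$. By the Cauchy–Schwarz inequality,
$$
\mathrm{Tr}\,\Gamma=\sum_x\mathrm{Tr}\big[A_x^{1/2}\cdot A_x\Gamma^{-1}A_x^{1/2}\big]\le\Big(\sum_x\mathrm{Tr}A_x\Big)^{1/2}\Big(\sum_x\mathrm{Tr}[\Lambda_xA_x]\Big)^{1/2}.
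$$
The first sum equals one, and the second is the success probability of this measurement. ∎

The case $n=1$ recovers the factor two of [11] in finite dimension. For any code with two words, the opposite bound $P_{\rm e}(X|B)\ge\frac12P_{\rm e}(X|Y)$ holds [10]. Repetition codes therefore show that no classical channel with a larger Chernoff exponent can replace $V$ in (5).

Theorem 7 concerns the whole word. To control individual bits, we give up a small margin. Let $V^\delta$ denote $V$ followed by an erasure with probability $\delta$.

**Corollary 8.** *Let $W$ be a BSCQ channel with $\tau=\tau(W)>0$. For every binary linear code $\mathcal C$ and every $\delta\in(0,1)$,*
$$
P_{\rm b}(\mathcal C,W)^2\le\frac{3}{4\tau^2\delta}\,h\big(P_{\rm b}(\mathcal C,V^\delta)\big).
$$

*Proof.* The channel $z\mapsto(1-\delta)W(z)\oplus\delta$ has NS channel $V^\delta$. Let $S\subseteq[n]$ be the random set of erased positions. By (4), subadditivity, Fano's inequality, and concavity of $h$,
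$$
\mathbb E_S\,H(X|B_{S^c})\le n\,h\big(P_{\rm b}(\mathcal C,V^\delta)\big).
$$
Let $B_{\sim i}$ denote all outputs except $B_i$. The chain rule and strong subadditivity give
$$
H(X|B_{S^c})\ge I(X;B_S|B_{S^c})=H(B_S|B_{S^c})-\sum_{i\in S}H(B_i|X_i)\ge\sum_{i\in S}I(X_i;B_i|B_{\sim i}).
$$
Each $X_i$ is either identically zero or uniform. In both cases
$$
I(X_i;B_i|B_{\sim i})\ge\tfrac43\tau^2P_{\rm e}(X_i|B_{\sim i})^2\ge\tfrac43\tau^2P_{\rm e}(X_i|B)^2,
$$
where the uniform case is Lemma 15 in the Appendix. Averaging over $S$ and using convexity of the square shows that $\mathbb E_SH(X|B_{S^c})\ge\frac43\tau^2\delta\,nP_{\rm b}(\mathcal C,W)^2$. ∎

## IV. A Converse for Linear Codes

Theorem 7 cannot be reversed for all codes, because the capacity of $V$ can be smaller than the Holevo capacity of $W$. However, lower bounds for $V$ that come from a second-moment calculation do carry over to $W$. The next lemma combines the argument of [10] with the weighted second-moment method used for classical codes in [18].

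Let $W$ be a BSCQ channel, and let $Y$ be the output of its NS channel on the all-zero word. The likelihood ratio of $y=(j,k)$ is $L(y)=a_k/a_j$, which is defined almost surely. For $K\subseteq[n]$, put
$$
g_K(Y)=\min\Big\{1,\prod_{i\in K}L(Y_i)\Big\}.
$$

**Lemma 9.** *Let $X$ be uniform on a binary linear code $\mathcal C$ and be sent through a BSCQ channel. Fix a coordinate $i$ and a nonempty set $\mathcal A$ of codewords with $c_i=1$. For each $c\in\mathcal A$, choose a partition $\mathcal P_c$ of its support, and define*
$$
N=\sum_{c\in\mathcal A}\ \prod_{K\in\mathcal P_c}g_K(Y).
$$
*Then $(\mathbb EN)^2\le4\,P_{\rm e}(X_i|B)\;\mathbb E[N^2]$.*

*Proof.* Let $\{\Lambda_0,\Lambda_1\}$ be an optimal measurement for $X_i$, and set
$$
T=\frac1{|\mathcal C|}\sum_{x\in\mathcal C}U^x\Lambda_{1\oplus x_i}U^x .
$$
Then $0\preceq T\preceq\mathbb I$ and $\mathrm{Tr}[W(0^n)T]=P_{\rm e}(X_i|B)$. Shifting the sum by $c\in\mathcal A$ shows that $U^cTU^c=\mathbb I-T$.

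We use multi-indices, so that $P_j$ and $Q_k$ are tensor products and $a_j$ is a product of eigenvalues. On the outputs in a block $K$, define
$$
\Omega_K=\sum_{j,k}\min\{a_j,a_k\}\,P_jQ_k .
$$
Conjugation by $U^{\otimes K}$ exchanges $P_j$ with $Q_j$, so it maps $\Omega_K$ to $\Omega_K^\dagger$. Let $\Omega_c$ be the tensor product of the $\Omega_K$ for $K\in\mathcal P_c$ with copies of $W(0)$ outside the support of $c$. Then $U^c\Omega_cU^c=\Omega_c^\dagger$, and therefore
$$
\mathrm{Tr}\,\Omega_c=\mathrm{Tr}[\Omega_cT]+\mathrm{Tr}[\Omega_cU^cTU^c]=2\,\mathrm{Re}\,\mathrm{Tr}[\Omega_cT]. \tag{6}
$$

On all $n$ outputs, define
$$
G=\sum_{j,k:\ a_j>0}\sqrt{a_j}\,N(j,k)\,P_jQ_k .
$$
The matrices $P_jQ_k$ are orthogonal in the Hilbert–Schmidt inner product, and both their traces and their squared norms equal $w(j,k)$. Hence
$$
\|G\|_2^2=\mathbb E[N^2],\qquad \mathrm{Tr}\big[\sqrt{W(0^n)}\,G\big]=\mathbb EN .
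$$
The term of $N$ indexed by $c$ depends only on coordinates in the support of $c$. Summing over the other indices gives $\sqrt{W(0^n)}\,G=\sum_c\Omega_c$. By (6) and the Cauchy–Schwarz inequality,
$$
\mathbb EN=2\,\mathrm{Re}\,\mathrm{Tr}\big[T\sqrt{W(0^n)}\,G\big]\le2\,\big\|T\sqrt{W(0^n)}\big\|_2\,\|G\|_2 .
$$
Since $T^2\preceq T$, the square of the first norm is at most $P_{\rm e}(X_i|B)$. ∎

We will need the mean $\pi_m=\mathbb E\,g_K$ of a block with $|K|=m$. Suppose that $Z=Z(W)>0$, and let $Y_1',\dots,Y_m'$ be independent with law $\sqrt{V(y|0)V(y|1)}/Z$. Each $\ln L(Y_i')$ is bounded and symmetric about zero. Jensen's inequality gives
$$
\pi_m=Z^m\,\mathbb E\exp\Big(-\frac12\Big|\sum_{i=1}^m\ln L(Y_i')\Big|\Big)\ge Z^me^{-O(\sqrt m)} . \tag{7}
$$

## V. The NS Channel versus Symbol-by-Symbol Measurements

Any measurement of the individual outputs also gives a classical channel satisfying (4), by data processing. We now show that the bound from $V$ is at least as strong as all of these. The single-output step is a case of Petz's monotonicity theorem for quasi-entropies [19].

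**Lemma 10.** *In the setting of Theorem 7, measure $B_1,\dots,B_n$ in order, where each measurement has finitely many outcomes and may depend on earlier outcomes. The outcomes $O=(O_1,\dots,O_n)$ satisfy*
$$
H(X|B)\le H(X|Y)\le H(X|O).
$$

*Proof.* First take $n=1$. Write $\alpha:\beta=\alpha\beta/(\alpha+\beta)$, with $0:0=0$. This is the minimum of $\alpha|1-g|^2+\beta|g|^2$ over $g\in\mathbb C$. Let $s,t\ge0$. Expanding a Hermitian matrix $G$ between the eigenbases of $W(0)$ and $W(1)$, and minimizing over each entry, gives
$$
s\,\mathrm{Tr}[W(0)(\mathbb I-G)^2]+t\,\mathrm{Tr}[W(1)G^2]\ge\sum_y\ sV(y|0):tV(y|1).
$$
Let $\{\Lambda_o\}$ be the measurement, with transition probabilities $M(o|z)$. Take $G=\sum_og_o\Lambda_o$ with real $g_o$. Then $G^2\preceq\sum_og_o^2\Lambda_o$, and likewise for $\mathbb I-G$. Optimizing each $g_o$ yields
$$
\sum_o\ sM(o|0):tM(o|1)\ge\sum_y\ sV(y|0):tV(y|1).
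$$
An output whose joint probabilities with the two inputs are $\alpha$ and $\beta$ contributes
$$
\alpha\ln\Big(1+\frac\beta\alpha\Big)+\beta\ln\Big(1+\frac\alpha\beta\Big)=\int_0^1\big[(\alpha:u\beta)+(u\alpha:\beta)\big]\frac{du}u
$$
to the conditional entropy. Hence $I(X;O)\le I(X;Y)$ for every prior.

For general $n$, generate $Y$ independently of $O$ given $X$. Conditioned on $(O_{<i},Y_{>i})$, both $O_i$ and $Y_i$ are outputs of fixed channels with input $X_i$. The case $n=1$ gives $H(X|O_{\le i},Y_{>i})\ge H(X|O_{<i},Y_{\ge i})$. Chaining these inequalities from $i=n$ to $i=1$ completes the proof. ∎

Every measured channel has Bhattacharyya parameter at least $\|\sqrt{W(0)}\sqrt{W(1)}\|_1$ [20]. This exceeds $Z(W)$ unless $\sqrt{W(0)}\sqrt{W(1)}\succeq0$, which happens only when the outputs commute. So no measurement produces $V$ from noncommuting outputs.

## VI. Density Evolution and Noise Thresholds

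We use the standard LDPC ensemble [1], [2] with fixed edge-perspective degree polynomials $\lambda$ and $\rho$. All degrees are at least two, so $\lambda(0)=\rho(0)=0$. Let $\bar P_{\rm b}(n,W)$ be the ensemble average of $P_{\rm b}(\mathcal C,W)$ at length $n$, and put
$$
\mu=\lambda'(0)\rho'(1),\qquad \epsilon_{\rm BP}=\inf_{0<x\le1}\frac{x}{\lambda(1-\rho(1-x))} .
$$
Here $\epsilon_{\rm BP}$ is the BP threshold on the erasure channel.

We use two standard facts [1], [2]. First, the neighborhood of any fixed depth around a random bit converges in law to the random tree with these degree distributions. Second, on a classical symmetric channel, the average bit-error probability after a fixed number of BP iterations converges to its density-evolution value.

### A. Achievability

**Theorem 11.** *Let $W$ be a BSCQ channel with $W(0)\ne W(1)$. If classical density evolution for $(\lambda,\rho)$ on $V^\delta$ converges to zero error for some $\delta\in(0,1)$, then $\bar P_{\rm b}(n,W)\to0$. This is the case whenever $Z(W)<\epsilon_{\rm BP}$.*

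*Proof.* Optimal decoding is at least as good as BP, so $\bar P_{\rm b}(n,V^\delta)\to0$. Averaging Corollary 8 over the ensemble and applying Jensen's inequality on both sides proves the first claim.

For the second, we use the Bhattacharyya bound from [21]. On classical symmetric channels, Bhattacharyya parameters multiply at a bit node. At a check node, two BSCs with parameters $z$ and $z'$ give
$$
\sqrt{z^2+z'^2-z^2z'^2}\le z+z'-zz'.
$$
This bound extends by averaging to all symmetric channels, which are mixtures of BSCs. The parameter $z_\ell$ of the bit-to-check messages on $V^\delta$ thus satisfies
$$
z_{\ell+1}\le\big(\delta+(1-\delta)Z(W)\big)\,\lambda\big(1-\rho(1-z_\ell)\big).
$$
For small $\delta$, the first factor is below $\epsilon_{\rm BP}$, so $z_\ell\to0$ geometrically. ∎

For the qubit channels $W_{\theta,q}$, this criterion requires only ordinary density evolution for a BSC with erasures.

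### B. The Stability Converse

The following result extends the classical converse of [3], [4] to all BSCQ channels.

**Theorem 12.** *If $W$ is a BSCQ channel with $\mu Z(W)>1$, then*
$$
\liminf_{n\to\infty}\tfrac1n\mathbb E\,H(X|B)>0\qquad\text{and}\qquad\liminf_{n\to\infty}\bar P_{\rm b}(n,W)>0 .
$$

*Proof.* Since $\mathbb EH(X|B)\le n\,h(\bar P_{\rm b}(n,W))$, the first claim implies the second. Choose $\eta\in(0,1)$ so that $d=(1-\eta)\mu$ satisfies $dZ(W)>1$. In particular, $d>1$. By (7), we can fix $m$ with
$$
\gamma=d\,\pi_m^{1/m}>1 .
$$
We will delete a small fraction $\epsilon$ of the checks, and bound the resulting entropy from below uniformly in $\epsilon$.

*Step 1: Deleting checks.* Delete each check independently with probability $\epsilon$, and let $\tilde{\mathcal C}\supseteq\mathcal C$ be the resulting code. Let $\tilde X$ be uniform on $\tilde{\mathcal C}$, with output $\tilde B$. Given the values of the deleted checks, $\tilde X$ is uniform on a coset of $\mathcal C$. Therefore
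$$
\mathbb EH(\tilde X|\tilde B)\le\mathbb EH(X|B)+C_0\,\epsilon n, \tag{8}
$$
where $C_0$ depends only on $(\lambda,\rho)$.

*Step 2: Revealing bits.* Include each coordinate in a set $S$ independently with probability $\eta$. The chain rule, strong subadditivity, and (1) give
$$
H(\tilde X|\tilde B)\ge H(\tilde X_S|\tilde B)\ge\sum_{i\in S}p_i,\qquad p_i=P_{\rm e}\big(\tilde X_i\,|\,\tilde B,\tilde X_{S\setminus\{i\}}\big).
$$
The value $p_i$ does not depend on whether $i\in S$, so
$$
\mathbb EH(\tilde X|\tilde B)\ge\eta\sum_i\mathbb E\,p_i . \tag{9}
$$
By the equivalence of cosets, $p_i$ is the Helstrom error for bit $i$ of the linear code $\{c\in\tilde{\mathcal C}:c_{S\setminus\{i\}}=0\}$. We apply Lemma 9 to this code.

*Step 3: Codewords from paths.* A random bit $i$ has degree two with limiting probability $\nu>0$, because $\lambda'(0)>0$. In the limiting tree, its two checks are the roots of two independent Galton–Watson trees. The children of a check are the further checks reached through degree-two bits outside $S$. The number of children has mean $d$ and is at most the largest check degree $\Delta$.

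Choose $k\ge1$ with $\epsilon\gamma^{km}\ge1$, and put $\ell=km$. Call a path of $\ell$ bits down from a root check *open* if its last check is deleted. Two open paths, one in each tree, together with bit $i$ form the support of a codeword. Partition this support into $\{i\}$ and consecutive blocks of $m$ bits along each path. The variable in Lemma 9 then factors as
$$
N=g_{\{i\}}\,N_1N_2 ,
$$
where $N_t$ is the sum, over open paths in tree $t$, of the product of their $k$ block weights. The three factors are independent.

*Step 4: Moments.* We now average over the tree, the deletions, and $Y$. The first moment is
$$
\mathbb EN_t=\epsilon\,d^\ell\pi_m^k=\epsilon\gamma^\ell\ge1 .
$$
The diagonal terms of $N_t^2$ contribute at most $\mathbb EN_t\le(\mathbb EN_t)^2$, since all weights lie in $[0,1]$.

For $0\le j<\ell$, the expected number of ordered pairs of open paths sharing exactly $j$ bits is at most $\epsilon^2\Delta^2d^{2\ell-j}$. For such a pair, bound the first $\lceil j/m\rceil$ block weights of the second path by one. The remaining blocks are disjoint, so the expected product of weights is at most $\pi_m^{2k-1-j/m}$. Summing over $j$ gives
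$$
\mathbb E[N_t^2]\le C_1(\mathbb EN_t)^2,\qquad C_1=1+\frac{\Delta^2}{\pi_m}\sum_{j\ge0}\gamma^{-j}.
$$
The constant $C_1$ does not depend on $\epsilon$ or $k$. Since $\mathbb E[g_{\{i\}}^2]\le\pi_1$, we obtain $(\mathbb EN)^2/\mathbb E[N^2]\ge\pi_1/C_1^2$.

*Step 5: Returning to the finite graph.* Suppose that bit $i$ has degree two and that its neighborhood, out to the ends of these paths, is a tree. Lemma 9 gives
$$
p_i\ge\frac{(\mathbb E_YN)^2}{4\,\mathbb E_Y[N^2]},
$$
where $0/0$ is read as zero. The right side is a bounded function of a marked neighborhood of fixed depth. Its mean therefore converges to its mean on the limiting tree. By the Cauchy–Schwarz inequality, that mean is at least $(\mathbb EN)^2/(4\mathbb E[N^2])$. Combining this with (8) and (9) gives
$$
\liminf_{n\to\infty}\frac1n\mathbb EH(X|B)\ge\frac{\eta\nu\pi_1}{4C_1^2}-C_0\epsilon .
$$
This is positive for small $\epsilon$. ∎

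### C. Exact Thresholds

**Definition 13.** An ensemble is *stability-limited* if $\lambda(1-\rho(1-x))\le\mu x$ for all $x\in[0,1]$, or equivalently if $\epsilon_{\rm BP}=1/\mu$.

**Theorem 14.** *Let $(\lambda,\rho)$ be a stability-limited ensemble with bounded degrees, all at least two. For every finite-dimensional BSCQ channel $W$,*
$$
\mu Z(W)<1\ \Longrightarrow\ \lim_{n\to\infty}\bar P_{\rm b}(n,W)=0,\qquad
\mu Z(W)>1\ \Longrightarrow\ \liminf_{n\to\infty}\bar P_{\rm b}(n,W)>0 .
$$

*Proof.* If $\mu Z(W)<1$, then $Z(W)<\epsilon_{\rm BP}\le1$, so $W(0)\neq W(1)$ and Theorem 11 applies. The second implication is Theorem 12. ∎

All cycle-code ensembles, which have $\lambda(x)=x$, are stability-limited because $1-\rho(1-x)$ is concave. For the $(2,d_c)$-regular ensemble, the threshold is $Z(W)=1/(d_c-1)$.

Shokrollahi's right-regular ensembles [22] are also stability-limited. Take $\rho(x)=x^{d_c-1}$ with $d_c\ge3$, and expand $1-(1-x)^{1/(d_c-1)}=\sum_{k\ge1}c_kx^k$, where all $c_k>0$. For an integer $D\geq 1$, put
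$$
\epsilon_*=\sum_{k=1}^Dc_k,\qquad\lambda(x)=\frac1{\epsilon_*}\sum_{k=1}^Dc_kx^k .
$$
Then $\mu=1/\epsilon_*$ and $\lambda(1-\rho(1-x))\le x/\epsilon_*$. Suitable choices of $d_c$ and $D$ approach the erasure capacity at every rate [22].

For example, $d_c=6$ and $D=12$ give design rate $0.499$ and Helstrom threshold $Z(W)=\epsilon_*\approx0.4809$. The cutoff rate at this threshold is $1-\log_2(1+\epsilon_*)\approx0.434$, so the Bhattacharyya union bound cannot reach it.

For the qubit channels $W_{\theta,q}$, equation (2) gives the threshold curve of any stability-limited ensemble:
$$
\Big(1-\sqrt{q(2-q)}\Big)\sin^2\theta=1-\frac1\mu .
$$
If each output is first given a single-qubit Helstrom measurement, the result is a BSC with Bhattacharyya parameter $\sqrt{1-(1-q)^2\sin^2\theta}$. Theorem 14 applies to this channel too, and gives the curve $(1-q)^2\sin^2\theta=1-1/\mu^2$. The table lists the threshold value of $\sin^2\theta$ for the rate-$0.499$ ensemble. Smaller values allow weaker signals.

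| $q$ | Collective Helstrom decoding | Measure each qubit, then decode optimally |
|---|---|---|
| 0 | 0.519 | 0.769 |
| 0.02 | 0.648 | 0.800 |
| 0.06 | 0.788 | 0.870 |
| 0.10 | 0.920 | 0.949 |

## VII. Conclusions

For every code, a finite-dimensional binary-input CQ channel is at least as good as its Nussbaum–Szkoła channel in conditional entropy, and in block-error probability up to a factor of two. For symmetric channels, classical density evolution therefore certifies regions of successful Helstrom decoding. For stability-limited LDPC ensembles, the matching converse gives the threshold in closed form.

We do not decide the boundary case $\mu Z(W)=1$, or the exact threshold of ensembles that are not stability-limited. Our proof also does not show that Helstrom decoding on computation trees attains the thresholds of Theorem 14. Finally, Lemma 5 uses the fact that there are only two channel outputs to compare, and it would be interesting to find a counterpart for larger input alphabets.

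## References

[1] T. J. Richardson and R. L. Urbanke, "The capacity of low-density parity-check codes under message-passing decoding," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[2] T. J. Richardson, M. A. Shokrollahi, and R. L. Urbanke, "Design of capacity-approaching irregular low-density parity-check codes," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[3] L. Decreusefond and G. Zémor, "On the error-correcting capabilities of cycle codes of graphs," *Combin. Probab. Comput.*, vol. 6, 1997.

[4] W. Liu and R. Urbanke, "The stability of low-density parity-check codes and some of its consequences," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[5] J. M. Renes, "Belief propagation decoding of quantum channels by passing quantum messages," *New J. Phys.*, vol. 19, 072001, 2017.

[6] C. Piveteau and J. M. Renes, "Quantum message-passing algorithm for optimal and efficient decoding," arXiv:2109.08170, 2021.

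[7] J. M. Renes, "Duality of channels and codes," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[8] A. Mandal, C. Piveteau, J. M. Renes, and H. D. Pfister, "Quantum message passing convergence and vanishing block-error probability for random LDPC codes," arXiv:2609.05857, 2026.

[9] S. Brandsen, A. Mandal, and H. D. Pfister, "Belief propagation with quantum messages for symmetric classical-quantum channels," arXiv:2207.04984, 2022.

[10] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.*, vol. 37, 2009.

[11] H.-C. Cheng and P.-C. Liu, "Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics," arXiv:2606.06246, 2026.

[12] K. Li, "Discriminating quantum states: The multiple Chernoff distance," *Ann. Statist.*, vol. 44, 2016.

[13] M. Tomamichel, *Quantum Information Processing with Finite Resources*. Springer, 2016.

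[14] H. Barnum and E. Knill, "Reversing quantum dynamics with near-optimal quantum and classical fidelity," *J. Math. Phys.*, vol. 43, 2002.

[15] H.-H. Lin and R. de Wolf, "Getting almost all the bits from a quantum random access code," arXiv preprint, 2025.

[16] E. H. Lieb and W. E. Thirring, "Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities," in *Studies in Mathematical Physics*. Princeton Univ. Press, 1976.

[17] J. Tyson, "Two-sided estimates of minimum-error distinguishability of mixed quantum states via generalized Holevo–Curlander bounds," *J. Math. Phys.*, vol. 50, 032106, 2009.

[18] A. Cohen and N. Merhav, "Lower bounds on the error probability of block codes based on improvements on de Caen's inequality," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[19] D. Petz, "Quasi-entropies for finite quantum systems," *Rep. Math. Phys.*, vol. 23, 1986.

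[20] C. A. Fuchs and J. van de Graaf, "Cryptographic distinguishability measures for quantum-mechanical states," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[21] A. Khandekar, *Graph-Based Codes and Iterative Decoding*. PhD thesis, California Institute of Technology, 2002.

[22] M. A. Shokrollahi, "New sequences of linear time erasure codes approaching the channel capacity," in *Proc. AAECC-13*, 1999.

[23] C. Hirche and D. Reeb, "Bounds on information combining with quantum side information," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

## Appendix: The Information in One Channel Output

Corollary 8 uses a lower bound on what one more output reveals about an uncertain bit. Bounds of this kind are due to Hirche and Reeb [23]. We prove the version needed here.

**Lemma 15.** *Let $X$ be a uniform bit, and let $BR$ be in the state $W(z)\otimes\sigma_z$ when $X=z$, where $W$ is a BSCQ channel. With $\tau=\tau(W)$,*
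$$
I(X;B|R)\ge\tfrac43\,\tau^2\,P_{\rm e}(X|R)^2 .
$$

*Proof.* Let $F=\|\sqrt{\sigma_0}\sqrt{\sigma_1}\|_1$, so that $F\ge2P_{\rm e}(X|R)$ [20]. By Uhlmann's theorem, $\sigma_0$ and $\sigma_1$ have purifications with overlap $F$ on an extension $R'$ of $R$. The Helstrom measurement of $B$, with ties broken at random, gives the output $O$ of a BSC with flip probability $(1-\tau)/2$. Strong subadditivity and data processing give
$$
I(X;B|R)=H(B|R)-H(B|X)\ge I(X;B|R')\ge I(X;O|R').
$$
Define
$$
\phi(t)=\ln2-h\Big(\frac{1+\sqrt t}2\Big)=\sum_{k\ge1}\frac{t^k}{2k(2k-1)},
$$
and put $u=F^2$, $v=\tau^2$, and $r=u+v-uv$. The state of $R'$ has eigenvalues $(1\pm\sqrt u)/2$. Given $O$, it has eigenvalues $(1\pm\sqrt r)/2$. Hence
$$
I(X;O|R')=H(X|R')-H(X|O,R')=\phi(u)+\phi(v)-\phi(r).
$$
This vanishes at $u=0$. For $u,v<1$, its derivative in $u$ is $(\psi(u)-\psi(r))/(1-u)$, where
$$
\psi(t)=(1-t)\phi'(t)=\frac12-\sum_{k\ge1}\frac{t^k}{4k^2-1}.
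$$
Since $\psi'\le-1/3$ and $r-u=v(1-u)$, the derivative is at least $v/3$. Thus $I(X;O|R')\ge uv/3$, and the cases $u=1$ or $v=1$ follow by continuity. ∎
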